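# Annealing Relaxed Policy Gradients: Correct with Three Tied Actions, Wrong with Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Relaxed policy gradient methods handle discrete actions by averaging the dynamics under a stochastic policy, and rely on annealing to recover a deterministic one. In this work, we ask whether the relaxed *gradient* tends to the gradient of the deterministic policy as the softmax temperature vanishes. For continuous-time systems, the answer depends on how many actions the policy chatters among at once. With at most three, the gradients converge along every trajectory satisfying a nondegeneracy condition on the deterministic system, even if it switches infinitely often. With four, convergence fails on an open set of systems satisfying the same condition. We give an explicit example with constant velocities, affine logits and a linear reward. Its relaxed objectives converge uniformly to a smooth, increasing, concave function, yet slowly annealed gradient ascent converges to the *worst* policy in the class from every initialization.

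## Introduction

Pathwise gradient estimators require dynamics that are differentiable in the action. To use them with discrete actions, Levy and Ermon (2018) replace the next state by its expectation under a stochastic policy. Their Relaxed Policy Gradient (RPG) algorithm ascends the resulting objective, gradually removes the randomness, and returns a deterministic policy.

However, the effect of annealing on the gradient is not understood. Their approximation bound concerns trajectories with continuous actions, and their experiments keep the stochasticity fixed. Convergence of trajectories does not settle the matter, since at temperature $\lambda$ the Jacobian of the relaxed dynamics is of order $1/\lambda$ wherever actions are tied. A feedback policy that chatters stays on such a tie for a positive length of time.

Near a tie, the action probabilities follow the replicator equation of a matrix game, and the limit of the gradient depends on the long-time behavior of this equation. Our contributions are the following:

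- We prove that the relaxed gradient converges to the deterministic one when the policy chatters among at most three actions at a time. The dynamics and logits may be nonlinear, and the total number of actions is arbitrary.
- We show that three cannot be replaced by four. We compute the limiting error in an explicit example and show that the failure survives perturbation.
- We show that in this example slow annealing drives gradient ascent to the global minimizer of the objective.

## Related Work

Munos (2006) introduced a continuous-time estimator combining pathwise derivatives and score functions, and proved its consistency for a fixed smooth stochastic policy. Suh et al. (2022) study the failure of pathwise estimators on stiff and discontinuous dynamics. Rastegar (2026) studies the zero-temperature limit of softmax routing in static regression.

The closest results come from optimal control. Stewart and Anitescu (2010) prove that gradients of a smoothed discontinuous system converge to the true gradients, and Westenbroek et al. (2019) obtain related guarantees. Both analyze a single switching surface, which corresponds to ties between two actions. Stewart (1990) describes general ties by the matrix we call the tie game. Building on this, Nurkanović et al. (2022) compute correct sensitivities for finitely many switches by detecting them instead of smoothing. To our knowledge, neither convergence of softmax gradients at triple ties nor its failure at quadruple ties has been shown before.

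Regularizing intersecting switching surfaces is known to create fast hidden dynamics (Alexander and Seidman 1998; Guglielmi and Hairer 2015; Jeffrey, Kafanas, and Simpson 2016). In that literature the discontinuous system typically has many solutions, and the regularization selects one. In our setting the limiting trajectory is unique, and only the derivative goes wrong.

Finally, we borrow several ideas from evolutionary game theory (Hofbauer and Sigmund 1998). Replicator limit cycles require four strategies and then arise by Hopf bifurcation (Zeeman 1980; Hofbauer 1981), which is the origin of our threshold. We also use the permanence condition of Jansen (1987), and the relation between replicator and best-reply dynamics (Gaunersdorfer and Hofbauer 1995; Hofbauer, Sorin, and Viossat 2009).

## Background

**Notations and definitions.** Each action $a$ in a finite set has a bounded $C^1$ vector field $f_a$ on $\mathbf R^n$ and a $C^2$ logit $h_a:\mathbf R^n\to\mathbf R$. The horizon is $T$ and the terminal reward $r$ is $C^1$. We append the policy parameters $\theta$ to the state, with zero velocity, so that the policy gradient is a block of the gradient with respect to the initial state.

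We write $\sigma$ for the softmax. For a set $K$ of actions, $E_K$ is the space of vectors in $\mathbf R^K$ with zero sum. The map $\Pi_K$ restricts a vector to $K$ and subtracts its mean. We drop the subscript when $K$ is clear.

### Relaxed dynamics

At temperature $\lambda>0$, the relaxed system is

$$\dot x=\sum_a p_af_a(x),\qquad p=\sigma(h(x)/\lambda).\tag{1}$$

Its flow is $\Phi^\lambda_t$ and its objective is $J_\lambda=r\circ\Phi_T^\lambda$. With exact Jacobians of the dynamics, the RPG algorithm computes the estimator of Munos (2006), whose limit as the time step vanishes is $\nabla J_\lambda$.

Levy and Ermon attach the factor $1/\lambda$ to an indicator of the deterministic action. That term is piecewise constant, so we apply the temperature to the logits of a softmax policy, the class used in their experiments.

### Deterministic dynamics

The *tie set* at $x$ is $\arg\max_a h_a(x)$. A *greedy trajectory* solves $\dot x=\sum_ap_a(t)f_a(x)$ almost everywhere, where $p(t)$ is a measurable probability vector supported on the tie set at $x(t)$. Every limit of the argmax policy as the time step vanishes is such a trajectory. When it is unique, we denote it by $\Phi^0_t$ and set $J_0=r\circ\Phi^0_T$.

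## Annealing the Relaxed Problem

In this section, we describe the relaxed system near a tie, state our nondegeneracy condition, and give the convergence guarantee.

### The tie game

The *tie game* of $K$ at $x$ is the matrix

$$A_K(x)=\big(\nabla h_a(x)\cdot f_b(x)\big)_{a,b\in K}.$$

For a game $A$, let $M=\Pi A|_E$. The *gain* of an action $a$ under a probability vector $p$ is $(Ap)_a-p^\top Ap$.

Near a point with tie set $K$, put $u=\Pi_Kh(x)/\lambda$. Primes denote derivatives in the fast time $\tau=t/\lambda$. Freezing the coefficients of (1) gives

$$u'=\Pi A\,\sigma(u).\tag{2}$$

In terms of $p=\sigma(u)$, this is the replicator equation: $(\log p_a)'$ is the gain of $a$.

We call $A$ *determinate* if, for every $\tilde A$ in a neighborhood of $A$, there is exactly one measurable $p(\cdot)$ on $[0,\infty)$, up to null sets, with $p(t)$ supported on the largest entries of $\int_0^t\tilde Ap$. In words, the frozen deterministic system has a robustly unique continuation from the tie.

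We call $A$ *sliding* if it is determinate, $M$ is invertible, and $\Pi Aq=0$ for some probability vector $q$ with positive entries. This $q$ is unique and gives the chattering frequencies. We say that $K$ is sliding at $x$ if $A_K(x)$ is, and write $q^K$ for its frequencies. Singletons are sliding.

### Regular trajectories

Fix a greedy trajectory $x^0$. A time $t$ is *quiet* if the tie set is constant near $t$ and is sliding at $x^0(t)$. Other times are *events*. We allow three kinds, with all conditions evaluated at $x^0(t)$.

- **Arrival.** The tie set is $I$ just before $t$, $K=I\cup\{b\}$ at $t$, and $S$ just after. The sets $I$ and $S$ are sliding and $A_K$ is determinate. Action $b$ has positive gain under $q^I$, and each action of $K\setminus S$ has negative gain under $q^S$.
- **Exit.** The tie set is $K$ just before and at $t$, and $S=K\setminus\{b\}$ just after. The set $S$ is sliding, $M_K$ is invertible, and $b$ has zero gain under $q^S$.
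- **Spiral.** The tie set at and just after $t$ is a sliding set of three actions. Its game is cyclic: $A_{a+1,a}>A_{aa}>A_{a-1,a}$, with indices modulo 3.

The trajectory is *regular* if it starts with a single best action, $0$ and $T$ are quiet, every event is of one of these kinds, and events accumulate only at spirals. Ordinary switches and entries into chattering are arrivals. Spirals allow infinitely many switches in finite time. None of these conditions refers to the relaxation.

### Theoretical guarantees

**Theorem 1 (Three actions).** *Suppose that greedy trajectories from initial states near $x_0$ are unique, and that the one from $x_0$ is regular. Suppose that each sliding set in its description has at most three actions. Then $\Phi_T^0$ is differentiable at $x_0$, and*

$$D\Phi^\lambda_T(y)\to D\Phi^0_T(x_0)\qquad\text{as }(y,\lambda)\to(x_0,0).$$

*In particular, $\nabla J_\lambda(y)\to\nabla J_0(x_0)$. Larger sliding sets are also allowed if their games are negative definite, meaning that $v^\top Av<0$ for all nonzero $v\in E$.*

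*Proof.* See Appendix.

Now fix the initial physical state and a compact convex parameter set $\Theta$. Annealed gradient ascent is

$$\theta_{N+1}=\operatorname{Proj}_\Theta(\theta_N+\alpha_Ng_N),\qquad g_N=\nabla_\theta J_{\lambda_N}(\theta_N)+o(1),\tag{3}$$

with $\lambda_N\downarrow0$, positive steps $\alpha_N\to0$, and $\sum\alpha_N=\infty$.

**Corollary 2.** *If (3) converges to a parameter $\theta^*$ at which Theorem 1 applies, then $\theta^*$ is stationary for $J_0$. That is, $\nabla_\theta J_0(\theta^*)\cdot(z-\theta^*)\le0$ for all $z\in\Theta$.*

*Proof.* Theorem 1 gives $g_N\to\nabla_\theta J_0(\theta^*)$. For $z\in\Theta$,

$$|\theta_{N+1}-z|^2\le|\theta_N-z|^2-2\alpha_Ng_N\cdot(z-\theta_N)+\alpha_N^2|g_N|^2.$$

If $z$ violated the claim, the left side would tend to $-\infty$. ∎

## Failure with Four Actions

We now show that the bound of three is sharp. For small $\epsilon>0$, let

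$$A_\epsilon=\begin{pmatrix}0&\epsilon&\epsilon&1-2\epsilon\\ 1&0&\epsilon&-\epsilon\\ 0&1&0&0\\ \epsilon&-\epsilon&1&0\end{pmatrix}.$$

The state space is the three-dimensional space $E\subset\mathbf R^4$. Action $a$ has constant velocity $f_a=\Pi A_\epsilon e_a$. The initial state, logits and reward are

$$x_0=\Pi(0,-1,-2,-3),\qquad h(x,\theta)=x_0+\theta(x-x_0),\qquad r(x)=\rho\cdot x,$$

with $\theta\in\Theta=[1,2]$. The deterministic policy steers the state to $(1-1/\theta)x_0$ and holds it there.

**Theorem 3 (Four actions).** *For every sufficiently small $\epsilon>0$, there are $t_c>0$ and a nonconstant periodic solution $\gamma$ of (2) such that the following hold for every $T>t_c$.*

*(a) For each $\theta\in\Theta$, the greedy trajectory is unique and regular. Its only events are three arrivals, and $J_0(\theta)=(1-1/\theta)\,\rho\cdot x_0$.*

*(b) Uniformly on $\Theta$ as $\lambda\to0$, we have $J_\lambda=J_0+O(\lambda)$ and*

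$$\partial_\theta J_\lambda(\theta)=\partial_\theta J_0(\theta)+\frac T\theta\,\rho\cdot\gamma'\!\left(\frac{\theta T-t_c}{\lambda}\right)+o(1).\tag{4}$$

*(c) Fix $\theta$. After any sufficiently small perturbation of the initial state, of the $f_a$ in $C^1$, and of the logits in $C^2$, the greedy trajectory is still unique and regular, and the Jacobian convergence of Theorem 1 still fails.*

*Proof.* See Appendix.

The relaxed objective therefore carries a ripple whose height and wavelength are both of order $\lambda$. Its slope does not vanish, and it grows with the horizon. As $\lambda$ decreases, the crests move toward smaller $\theta$ whatever the reward is, and they can carry the iterates with them.

**Theorem 4 (Annealing finds the worst policy).** *Choose $\rho$ such that $\rho\cdot x_0>0$ and $\rho\cdot\gamma$ is nonconstant, and let $T$ be sufficiently large. Suppose that $\alpha_N=o(\lambda_N)$ and that $\lambda_N/\lambda_{N+1}\le1+\alpha_N/2$ for large $N$. Then, from every initialization, (3) converges to $\theta=1$, the unique minimizer of $J_0$ on $\Theta$.*

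*Proof.* See Appendix.

Such a $\rho$ exists, since the conditions remove only a proper subspace from an open half-space. The schedules $\alpha_N=N^{-a}$ and $\lambda_N=N^{-b}$ qualify whenever $0<b<a<1$. The maximizers of $J_\lambda$ converge to the best policy, $\theta=2$, so a guarantee on relaxed values alone cannot detect this failure.

## Limitations

**Order of limits.** We send the time step to zero before the temperature. We do not quantify how small it must be for the sampled estimator. For two modes, Stewart and Anitescu (2010) treat this question for deterministic Euler steps.

**Regularity.** Theorem 1 does not cover grazing contacts or nonunique deterministic trajectories. We do not claim that regularity is generic.

**Scope of the counterexample.** Theorems 3 and 4 concern a fixed initial state. Averaging over a continuous initial distribution may cancel the ripple in the mean gradient. We make no claim that the ripple occurs in any particular benchmark.

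## Discussion

In this work, we compared the gradient of a softmax relaxation with the gradient of the deterministic policy it is meant to optimize. Trajectories depend only on time averages of the action probabilities, whereas gradients also depend on whether these probabilities settle. With three actions, robust uniqueness of the deterministic motion forces them to settle. With four, they can oscillate indefinitely.

Since the tie game is computed from the logit gradients and the dynamics model, its stability can be monitored during training. The last part of Theorem 1 also suggests designing policy classes whose tie games are negative definite.

## Appendix

### Preliminary lemmas

Let $H(p)=\operatorname{diag}(p)-pp^\top$ be the Jacobian of the softmax. The *frozen system* of a game $A$ has state space $E$, velocities $\Pi Ae_a$ and logits $h(x)=x$. Its relaxation at temperature 1 is (2).

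**Lemma 5.** *Let $\lambda_j\to0$. Let $x_j$ solve (1) at temperature $\lambda_j$, up to an additive error tending uniformly to zero, with $x_j(0)\to x_0$. Then a subsequence converges, uniformly on bounded time intervals, to a greedy trajectory from $x_0$.*

*Proof.* Extract a uniform limit $x$ of the trajectories and a weak-* limit $p$ of the probabilities. The integral equation passes to the limit. If $a$ is outside the tie set at $x(t)$, its probability at time $t$ tends to zero, so $p$ has the required support. ∎

A *rest point* of $A$ is a probability vector $z$ such that $Az$ is constant on the support of $z$. Jansen's condition is:

> **(J)** There is a positive probability vector $w$ such that $w^\top Az>z^\top Az$ for every rest point $z$ on the boundary of the simplex.

By compactness, (J) then holds with a uniform margin $c>0$ for all nearby games. We call $A$ *absorbing* if (J) holds and (2) has a globally asymptotically stable equilibrium $u^*$.

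**Lemma 6.** *Suppose that $A$ satisfies (J) and has a positive rest point.*

*(a) The game $A$ is sliding, and all forward orbits of (2) are bounded.*

*(b) If $A$ is absorbing, then for each neighborhood $U$ of $u^*$ there are $e_0,C>0$ and a neighborhood $U'$ of $u^*$ with the following property. Any solution of $u'=\Pi A\sigma(u)+e(\tau)$ with $|e|\le e_0$ lies in $U$ for $\tau\ge C(1+|u(0)|)$. If $u(0)\in U'$, it lies in $U$ for all $\tau\ge0$.*

*Proof.* Let $V(u)=\max_au_a-w\cdot u$, which is comparable to $|u|$ on $E$. Along a frozen greedy trajectory, at almost every time, all maximal coordinates have the same derivative as the maximum. Hence $p(t)$ is a rest point, and

$$\dot V=p^\top Ap-w^\top Ap\le-c\quad\text{whenever }V>0.\tag{5}$$

If $M$ were singular, a line of solutions of $\Pi Az=0$ would meet the boundary of the simplex, contradicting (J). Thus a trajectory from $0$ stays at $0$, and its control is unique. The same holds for nearby games, so $A$ is sliding.

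Next, there are $R,e_0$ such that, for the perturbed equation, $V(u(0))=V_0\ge R$ implies $V(u(V_0/c))\le V_0/2$. Otherwise, apply Lemma 5 to the rescaled solutions $u(V_0t)/V_0$ along a sequence with $V_0\to\infty$ and $e_0\to0$. The limit contradicts (5). Solutions therefore reach $\{V\le R\}$ by time $2V_0/c$. They remain bounded because their speed is bounded. This proves (a).

For (b), choose a ball $U'$ about $u^*$ whose unperturbed forward orbits stay in a compact subset of the interior of $U$. Choose a time at which all unperturbed orbits from $\{V\le R\}\cup\overline{U'}$ lie in the ball of half the radius. For small $e_0$, the perturbed orbits lie in $U'$ at that time, and those starting in $U'$ have not left $U$. Iterating proves the claim. ∎

**Lemma 7.** *Let $A$ be sliding, with frequencies $q$. If $A$ has at most three actions or is negative definite, then it is absorbing, and $MH(q)$ is Hurwitz (all its eigenvalues have negative real part).*

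*Proof.* Suppose first that $A$ is negative definite. Then (J) holds with $w=q$, since $q^\top Az-z^\top Az=-(z-q)^\top A(z-q)$. The proper function $\log\sum_ae^{u_a}-q\cdot u$ has derivative $(p-q)^\top A(p-q)$ along (2), so it is a strict Lyapunov function. The form $\eta^\top H(q)\eta$ is one for the linearization.

In general, adding a constant to a column changes nothing, so assume $A_{aa}=0$. Under each boundary rest point some action has positive gain. Otherwise that rest point would be a second constant control, contradicting determinacy. In particular, each column has a positive entry. With two actions, this makes $A$ negative definite.

With three actions, it follows that the inequality in (J) holds at rest points inside edges for every positive $w$. It remains to find a positive $w$ with $w^\top A>0$. Up to relabeling, there are two cases.

1. $A_{12},A_{21},A_{13}>0$. Take $w\propto(1,s,s^2)$ with $s$ small.
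2. $A_{a+1,a}>0\ge A_{a-1,a}$ for all $a$.

In the second case, a suitable $w$ exists provided that

$$\kappa:=\prod_a\frac{|A_{a-1,a}|}{A_{a+1,a}}<1.\tag{6}$$

If $\kappa\ge1$, perturb $A$ so that $\kappa>1$ and a positive rest point persists. Consider a frozen greedy trajectory that plays the actions in cyclic order. Suppose $a$ takes the lead when $a+1$ trails by $g$. Then $a$ leads for time $g/A_{a+1,a}$, after which $a-1$ trails by $g|A_{a-1,a}|/A_{a+1,a}$. Each turn multiplies the gap by $\kappa$, so the durations are summable backward in time. This gives a trajectory leaving $0$, in addition to the constant one, and contradicts determinacy. Hence (6) and (J) hold.

Write $Aq=v\mathbf 1$. Then $v=w^\top Aq>0$. Since $M$ is invertible, there is $\ell$ with $\sum\ell_a=1$ and $\ell^\top A=v\mathbf 1^\top$. The vector field $X$ of (2) has divergence $\operatorname{tr}(MH(p))=-p^\top Ap$. For $W=\log\sum_ae^{u_a}-\ell\cdot u$, we have $\nabla W\cdot X=p^\top Ap-v$. Therefore

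$$\operatorname{div}(e^WX)=-ve^W<0.$$

Dulac's criterion excludes periodic orbits and homoclinic loops. Orbits are bounded by Lemma 6, so the Poincaré–Bendixson theorem shows that all converge to the unique equilibrium. It is therefore not a saddle. Its linearization is invertible and has trace $-v<0$, so it is Hurwitz. ∎

### Proof of Theorem 1

Fix a sequence $(y,\lambda)\to(x_0,0)$. Limits and bounds refer to this sequence, and all propagators run forward in time. By Lemma 5, $x(t)=\Phi_t^\lambda(y)$ converges uniformly to $x^0(t)$.

For a set $K$, let $u^K=\Pi_Kh(x)/\lambda$ and $p^K=\sigma(u^K)$, and let $\mu_K$ be the probability of the actions outside $K$. Let $G_K=\Pi_KDh$, and define $F_Kv=\sum_{a\in K}v_af_a$ for $v\in E_K$. Then $M_K=G_KF_K$, and

$$(u^K)'=G_K\dot x=\Pi_KA_K(x)\sigma(u^K)+O(\mu_K).\tag{7}$$

The variational equation of (1) is

$$\dot\xi=\lambda^{-1}F_KH(p^K)G_K\xi+L\xi,\qquad L=\sum_{a\in K}p^K_aDf_a+O(\mu_K/\lambda).\tag{8}$$

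The velocity $\dot x$ is an exact solution of (8). Near a point with tie set $K$, the mass $\mu_K$ is exponentially small in $1/\lambda$.

When $M_K$ is invertible, put $P_K=\mathrm{Id}-F_KM_K^{-1}G_K$, $\eta=G_K\xi$ and $\zeta=P_K\xi$. Then $\xi=\zeta+F_KM_K^{-1}\eta$. Since $P_KF_K=0$,

$$\dot\eta=\lambda^{-1}M_KH(p^K)\eta+(\dot G_K+G_KL)\xi,\qquad\dot\zeta=(\dot P_K+P_KL)\xi.\tag{9}$$

We call $\eta'=M_KH(p^K)\eta$ the *fast equation* of $K$. Duhamel's formula and Gronwall's inequality give:

> **(B)** On an interval where $M_K^{-1}$, $\int|L|\,dt$ and the propagator of the fast equation are bounded, the propagator of (8) is bounded.

While $M_KH(p^K)$ stays near a fixed Hurwitz matrix, a common quadratic Lyapunov function bounds the fast propagator by $Ce^{-c(t-s)/\lambda}$.

**Step 1: quiet times.** Let $t_0>0$ be quiet, with tie set $I$. On a short window about $t_0$, equation (7) is a small perturbation of (2) for $A_I(x^0(t_0))$. At the start of the window, $u^I=o(1/\lambda)$. By Lemmas 6 and 7, $u^I$ is close to equilibrium after a time $o(1)$, and stays there throughout the window. Hence $p\to q^I(x^0(t))$ uniformly on compact intervals of quiet times. Near $t=0$ this is immediate.

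On such an interval $[s,t]$, the fast propagator decays exponentially and (B) applies. If $\xi(s)$ is bounded, (9) gives $\eta\to0$ on $(s,t]$, and

$$\xi(t)=\mathcal R(t,s)P_I\xi(s)+o(1),\qquad G_I\xi(t)\to0.\tag{10}$$

Here $\mathcal R$ is the propagator with coefficient $DP_I[\dot x^0]+P_I\sum_aq_a^IDf_a$ along $x^0$. This coefficient stays bounded up to an adjacent event, because $M_I$ is invertible there.

**Step 2: the propagator is bounded near each event.** Let $t_0$ be an event with tie set $K$. We work on a window $|t-t_0|\le\omega_0$, with $\omega_0$ small and fixed.

*Arrival.* Choose small neighborhoods $U_I,U_S$ of the equilibria of the games $A_I,A_S$ at $x^0(t_0)$. Then choose $\beta>0$ and $\omega_0$ small. Let $t^\lambda$ be the first time in the window at which $p_b=\beta$.

Until $t^\lambda$, Step 1 and Lemma 6(b) keep $u^I$ in $U_I$. The gain of $b$ is thus at least some $c>0$, so

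$$p_b(t)\le\beta e^{-c(t^\lambda-t)/\lambda}.\tag{11}$$

We have $p_b\to0$ uniformly on compact intervals before $t_0$, and $\lambda\log p_b(t_0)\to0$. The lower bound on the gain therefore shows that $t^\lambda$ exists and tends to $t_0$. By (11), $\int\mu_I\,dt/\lambda$ is bounded up to $t^\lambda$. So (B) applies there with the set $I$.

The points $u^K(t^\lambda)$ are bounded. Along a subsequence, $u^K(t^\lambda+\lambda\tau)$ converges locally uniformly to a solution $\bar u$ of (2) for $A=A_K(x^0(t_0))$. By determinacy, the only frozen greedy trajectory from $0$ is $t\,\Pi Aq^S$. Lemma 5, applied to rescalings of $\bar u$, gives $\bar u(\tau)/\tau\to\Pi Aq^S$. Hence the probabilities outside $S$ vanish along $\bar u$. Lemma 6(b) for $A_S$ then gives $\sigma(\bar u(\tau))\to q^S$.

Consequently, at $t^\lambda+\lambda\tau_1$ for some fixed $\tau_1$, we have $u^S\in U_S'$ and the mass of $K\setminus S$ is below $\beta$. The intervening propagator is at most $e^{C\tau_1}$. From then on, Lemma 6(b) keeps $u^S$ in $U_S$, and the negative gains make that mass decay exponentially in fast time. Thus (B) applies with the set $S$ until the window ends. Every subsequence has a further subsequence with a bounded propagator, which proves the bound.

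*Exit.* Put $\chi=p^K_b(1-p^K_b)$ and $d=e_b-p^S$. The law of total variance gives

$$H(p^K)=(1-p_b^K)H(p^S)+\chi dd^\top.$$

As $M_S$ is invertible, there is a unique $\ell(x)\in E_K$ with $\ell_b=1$ and $\ell^\top M_KE_S=0$. The number $m=\ell^\top M_Kd$ is a positive multiple of the Schur complement $\det M_K/\det M_S$. Lemma 7 gives $\det(-M_S)>0$. It also gives $\det(-M_K)>0$ just before $t_0$, hence at $t_0$ by invertibility. Thus $m<0$.

Use the coordinates $Y=\Pi_S\eta$ and $Z=\ell\cdot\eta$. Since $d-\ell\in E_S$, the fast equation reads, up to terms $O(\lambda|\eta|)$,

$$Y'=(1-p_b^K)M_SH(p^S)Y+O(\chi|\eta|),\qquad Z'=\chi m\,(Z+O(|Y|)).$$

Let $Q$ be a quadratic Lyapunov function for $M_SH(q^S)$ at $x^0(t_0)$. While $p^K$ is near $q^S$, the factor $\chi$ is small, and

$$(Q(Y)+Z^2)'\le-c|Y|^2-c\chi Z^2+C\chi|Y|(|Y|+|Z|)+C\lambda|\eta|^2\le C\lambda|\eta|^2.$$

The fast propagator is therefore bounded as long as $p^K$ stays near $q^S$.

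To see that it does, apply (9) to $\xi=\dot x$. At the start of the window $G_K\dot x\to0$, so $|G_K\dot x|\le C\omega_0$ while the bound holds. The zero-gain condition gives $G_K\dot x=M_K(p^K-q^S)+O(\omega_0)$. Hence $|p^K-q^S|\le C'\omega_0$. For small $\omega_0$, the neighborhood is never left, and (B) applies.

*Spiral.* Normalize $A=A_K(x^0(t_0))$ to have zero diagonal. Write $u=u^K$, $p=p^K$ and $\nu=p_1p_2+p_2p_3+p_3p_1$, so that $|H(p)|\le2\nu$. We first find $c>0$ and a smooth function $\Psi$ on the simplex such that

$$-p^\top Ap-\nabla\Psi\cdot H(p)Ap=-2c\nu+O(p_1p_2p_3).\tag{12}$$

On the edge from $a$ to $b=a+1$, put $s=p_b$ and $d_a(s)=A_{ba}(1-s)-A_{ab}s>0$. The left side of (12) equals $s(1-s)(\partial_sd_a-d_a\partial_s\Psi)$. We therefore prescribe $\partial_s\Psi=(\partial_sd_a+2c)/d_a$. These prescriptions close up around the boundary exactly when

$$\log\kappa+2c\sum_a\int_0^1\frac{ds}{d_a(s)}=0.$$

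By (6), this defines a positive $c$. Extend $\Psi$ smoothly to the triangle. A smooth function vanishing on its boundary is $O(p_1p_2p_3)$, which gives (12).

Let $X=u'=G_K\dot x$. Then $p'=H(p)X$ and $X=\Pi Ap+O(\omega_0)$. Also $p_1p_2p_3\le\nu\min_ap_a$. For $R$ large and $\omega_0$ small, it follows that on $\{|u|\ge R\}$ the norm $|X|$ is bounded below and

$$\operatorname{tr}(M_KH(p))\le\Psi(p)'-c\nu.\tag{13}$$

By (9), $X$ solves the fast equation up to $O(\lambda)$. For a solution $\eta$ of the fast equation, the coordinates $Y=X\cdot\eta/|X|^2$ and $Z=\det(X,\eta)$ thus satisfy

$$Y'=O(\nu)Z+O(\lambda|\eta|),\qquad Z'=\operatorname{tr}(M_KH(p))Z+O(\lambda|\eta|).$$

Without the $O(\lambda)$ terms, (13) gives $|Z|\le C|Z_{\rm init}|e^{-c\int\nu}$. Then $\int\nu|Z|\le C|Z_{\rm init}|/c$, so $Y$ is bounded as well. The omitted terms act for a fast time $O(1/\lambda)$, and Gronwall's inequality absorbs them.

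This bounds the fast propagator until the first time $|u|\le R$. After a further bounded fast time, Lemma 6(b) confines $u$ near its Hurwitz equilibrium. Hence (B) applies on the whole window.

**Step 3: passing through an event.** Fix $\xi(0)$, and suppose that $\xi$ converges at all quiet times before an event $t_0$.

At an arrival, (10) shows that the limiting solution has a left limit $\xi^-\in\ker G_I$. Write $\dot x^\pm$ for the one-sided velocities of $x^0$. The positive gain of $b$ implies that $G_K$ is onto and that $\ker G_I=\mathbf R\dot x^-\oplus\ker G_K$. Write $\xi^-=k\dot x^-+v$ with $v\in\ker G_K$. At an exit the same decomposition holds with $k=0$.

Extend $v$ to a $C^1$ field $v(x)\in\ker G_K(x)$. Then $v(x(t))$ solves (8) up to a bounded error, and hence so does $\xi-k\dot x-v(x)$. This difference is $O(\omega)+o(1)$ at $t_0-\omega$. By Step 2,

$$\limsup|\xi(t_0+\omega)-k\dot x^+-v|\le C\omega\qquad(0<\omega<\omega_0).$$

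Apply (10) from $t_0+\omega$ and let $\omega\to0$. This shows that $\xi$ converges at quiet times just after $t_0$.

At a spiral, Step 2 and (9) show that $P_K\xi$ is uniformly Lipschitz in time on the window. There are arbitrarily small $\omega$ with $t_0-\omega$ quiet. For these, $P_K\xi(t_0+\omega)$ is within $C\omega$ of a convergent sequence. Again (10) gives convergence just after $t_0$.

If convergence failed at some quiet time, the infimum of such times could be neither quiet, by Step 1, nor an event. Hence $D\Phi_T^\lambda(y)$ converges along every sequence $(y,\lambda)\to(x_0,0)$. Interlacing sequences shows that the limit $\Xi$ is always the same.

Finally, integrate $D\Phi^\lambda_T$ along the segment from $x_0$ to $z$ and let $\lambda\to0$. We obtain $\Phi^0_T(z)-\Phi^0_T(x_0)=\Xi(z-x_0)+o(|z-x_0|)$. ∎

### Proof of Theorem 3

**Step 1: the greedy trajectory.** Let $I_j=\{1,\dots,j\}$. The games of $I_2,I_3,I_4$ have positive rest points proportional to

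$$(\epsilon,1),\qquad(\epsilon^2,\epsilon,1-\epsilon),\qquad(1,1,1,1).$$

We check (J) for each. The first two games have nonnegative entries, zero diagonal and no zero column, so the inequality holds at the vertices. The only other boundary rest points of $I_3$ lie on the edges $\{1,2\}$ and $\{2,3\}$. There the missing action has gain $(1-\epsilon)/(1+\epsilon)$ and $\epsilon^2/(1+\epsilon)$, respectively.

For $I_4$, first take $\epsilon=0$, so that $(A_0z)_a=z_{a-1}$. A boundary rest point has some $a$ in its support with $z_{a-1}=0$, so $z^\top A_0z=0$. For uniform $w$, we have $w^\top A_0z=1/4$. Thus (J) holds for $A_0$, and hence for small $\epsilon$.

By Lemma 6, all these sets are sliding. By (5), a tie among $I_j$ persists while the other actions trail. Take $\theta=1$. Action 1 leads until action 2 catches up at time 1. On $I_2$, action 3 has positive gain and action 4 has negative gain. On $I_3$, action 4 has gain $1+O(\epsilon)$. The trajectory therefore reaches $0$ at a finite time $t_c$ and stays there.

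For general $\theta$, the logits follow the same path at speed $\theta$. This proves (a).

**Step 2: a limit cycle.** The game $A_0$ is the four-species hypercycle, whose global stability is classical. We recall the argument. Along (2),

$$\Big(\log\sum_ae^{u_a}\Big)'=-(p_1+p_3-\tfrac12)^2.$$

On an orbit where this vanishes identically, differentiating $p_1+p_3$ gives $(p_1-p_3)(p_2-p_4)=0$. By analyticity, one factor vanishes identically. Since $(u_1-u_3)'=p_4-p_2$ and $(u_2-u_4)'=p_1-p_3$, both do, and $u=0$. By LaSalle's principle, $A_0$ is absorbing.

The rows of $A_\epsilon$ sum to one, so $0$ is an equilibrium for every $\epsilon$. Its eigenvalues at $\epsilon=0$ are $\pm i/4$ and $-1/4$. Write $A_\epsilon=A_0+\epsilon B$. As $A_0$ is normal with eigenvector $(i^a/2)_a$, the real part of the complex pair has $\epsilon$-derivative

$$-\tfrac1{16}(B_{13}+B_{31}+B_{24}+B_{42})=\tfrac1{16}>0.$$

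To find the first Lyapunov coefficient, set $\epsilon=0$ and write $u=(s+z_1,-s+z_2,s-z_1,-s-z_2)$. Multiplying the vector field by $\sum_ae^{u_a}$ gives

$$z_1'=-e^{-s}\sinh z_2,\qquad z_2'=e^s\sinh z_1,\qquad s'=\tfrac12(e^{-s}\cosh z_2-e^s\cosh z_1).$$

With $z_1+iz_2=\varrho e^{i\varphi}$, the center manifold is $s=-\varrho^2(\cos2\varphi+2\sin2\varphi)/20+O(\varrho^3)$. On it,

$$(\cosh z_1+\cosh z_2)'=2\sinh s\,\sinh z_1\sinh z_2.$$

The leading term is quartic, with angular average $-\varrho^4/20$. The first Lyapunov coefficient is therefore negative.

The supercritical Hopf theorem with center manifold reduction (Kuznetsov 2004, Chapters 3 and 5) now gives a fixed neighborhood $U$ of $0$ with the following property. For small $\epsilon>0$, there is a hyperbolic attracting cycle in $U$, and every forward orbit remaining in $U$ either converges to the cycle or lies on the one-dimensional stable manifold of $0$. By Lemma 6(b) applied to $A_0$, every orbit eventually remains in $U$.

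**Step 3: the incoming orbit reaches the cycle.** The point $q^{I_3}$ is a hyperbolic equilibrium of the replicator equation on the closed simplex. It is linearly stable within its face by Lemma 7, and action 4 has positive gain. Exactly one orbit leaves it for the interior. Call it $\Gamma$, in the coordinates $u$. We show that $\Gamma$ does not converge to $0$, using an argument in the spirit of the sign-change method of Hofbauer, Mallet-Paret, and Smith (1991).

Consider the cones

$$\Omega_+=\{\min(u_1,u_3)\ge\max(u_2,u_4)\},\qquad\Omega_-=-\Omega_+.$$

On a face of either cone, $u_a=u_b$ for some $a$ in the upper pair and $b$ in the lower pair. Write $\bar a=a+2$ and $\bar b=b+2$, modulo 4, and $A=A_\epsilon$. Since the row sums are equal,

$$(u_a-u_b)'=(p_{\bar a}-p_a)(A_{a\bar a}-A_{b\bar a})-(p_b-p_{\bar b})(A_{a\bar b}-A_{b\bar b}).$$

Every column $j$ satisfies $A_{j+2,j}\le A_{j\pm1,j}$, so this derivative is nonpositive. By Nagumo's criterion, both cones are backward invariant.

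The stable direction at $0$ is close to $(1,-1,1,-1)$, which is interior to $\Omega_+$. An orbit converging to $0$ therefore lies in one of the cones eventually, and hence at all times. But $p_1<p_2<p_3$ near $q^{I_3}$, which is impossible in either cone. Thus $\Gamma$ converges to the cycle.

**Step 4: the phase.** Let $u^\lambda$ solve (2) from $x_0/\lambda$. The incoming part of the arrival analysis in Theorem 1 uses only that $I$ is absorbing and $b$ has positive gain, so it applies at $t_c$. Let $\tau^\lambda$ be the first fast time at which $p_4=\beta$. Any limit point of $u^\lambda(\tau^\lambda)$ has a backward orbit whose probabilities remain near $q^{I_3}$ forever. By the unstable manifold theorem, it is the point of the local branch of $\Gamma$ with $p_4=\beta$. Hence $u^\lambda(\tau^\lambda)$ converges.

The $f_a$ span $E$ and sum to zero. So there is a linear functional $\ell$ equal to $1$ on $f_1,f_2,f_3$ and to $-3$ on $f_4$. The greedy trajectory gives $\ell(x_0)=-t_c$, and (2) gives $\ell(u)'=1-4p_4$. Therefore

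$$\tau^\lambda-t_c/\lambda=\ell(u^\lambda(\tau^\lambda))+4\int_0^{\tau^\lambda}p_4\,d\tau.$$

Before the arrival window, $p_4$ is exponentially small. Within it, (11) allows dominated convergence. The right side thus converges, and $u^\lambda(t_c/\lambda)$ tends to a point of $\Gamma$, which we label $\Gamma(0)$.

A solution in the basin of a hyperbolic attracting cycle is Lyapunov stable and has an asymptotic phase. Parameterize the cycle by $\gamma$ so that $\Gamma(\tau)-\gamma(\tau)\to0$. Then, uniformly in $\theta\in[1,2]$,

$$u^\lambda(\theta T/\lambda)=\gamma\big((\theta T-t_c)/\lambda\big)+o(1).$$

By (2), the same relation holds for the derivatives in fast time.

For every $\theta$, the logits start at $x_0$ and satisfy $\dot h=\theta\,\Pi A_\epsilon\sigma(h/\lambda)$. This gives the exact formula

$$J_\lambda(\theta)=(1-1/\theta)\,\rho\cdot x_0+\frac\lambda\theta\,\rho\cdot u^\lambda(\theta T/\lambda).$$

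Differentiating in $\theta$ proves (b).

**Step 5: perturbations.** The computation (5) is pointwise in time, so it applies to $V(\Pi_{I_j}h(x))$ in nearby nonlinear systems. Each tie therefore persists until the next action arrives, and the motion in between solves the $C^1$ equation with weights $q^{I_j}(x)$. The three arrivals are transversal and persist. Hence the perturbed trajectory is unique and regular. It ends at rest at the isolated quadruple tie.

Choose a compact neighborhood $\mathcal W$ of the cycle that contains no equilibrium and on whose boundary the field of (2) points strictly inward. Both properties survive small perturbations. Unstable manifolds depend continuously on the game, so the incoming orbit of the perturbed tie game enters the interior of $\mathcal W$.

As in Step 4, the rescaled logits follow this orbit after the last arrival. They then remain in $\mathcal W$ until time $T$, so $|\dot x(T)|$ is bounded below as $\lambda\to0$. Writing $\tilde x_0$ and $\tilde f_1$ for the perturbed data, we have

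$$\dot x(T)=D\Phi^\lambda_T(\tilde x_0)\,\dot x(0),\qquad\dot x(0)\to\tilde f_1(\tilde x_0).$$

The conclusion of Theorem 1 would give $\dot x(T)\to D\Phi^0_T(\tilde x_0)\tilde f_1(\tilde x_0)=\dot x^0(T)=0$, a contradiction. This proves (c). ∎

### Proof of Theorem 4

Let $\mathcal P$ be the period of $\gamma$. The function $\rho\cdot\gamma'$ has mean zero and is not identically zero. It is therefore at most some $-m<0$ on a closed interval of length $d>0$. Call the translates of this interval by multiples of $\mathcal P$ the *bands*. Take $T>t_c$ with $Tm\ge\rho\cdot x_0+4$, and define the phase

$$\phi_N=(\theta_NT-t_c)/\lambda_N.$$

By (4), $g_N$ is bounded. For large $N$, it is at most $-1$ whenever $\phi_N$ lies in a band. The annealing condition and $\theta_{N+1}\le2$ give

$$\phi_{N+1}-\phi_N\le\frac T{\lambda_N}(\theta_{N+1}-\theta_N+\alpha_N).$$

If $\theta_{N+1}>1$, then $\theta_{N+1}\le\theta_N+\alpha_Ng_N$, and so

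$$\phi_{N+1}-\phi_N\le\frac{T\alpha_N}{\lambda_N}(g_N+1).$$

Beyond some index $N_0$, such a step raises the phase by less than $d$, and does not raise it at all from within a band. A run of such steps cannot cross a whole band, so it raises the phase by at most $\mathcal P+d$.

Apply this to the run starting at the last index in $[N_0,N]$ at which the parameter equals 1, or at $N_0$ if there is none. Since $\lambda_N$ decreases,

$$\phi_N\le\max\{\phi_{N_0},\,(T-t_c)/\lambda_N\}+\mathcal P+d.$$

Multiplying by $\lambda_N$ gives $\theta_N=1+O(\lambda_N)$. Finally, $J_0$ is strictly increasing because $\rho\cdot x_0>0$, so $\theta=1$ is its unique minimizer. ∎
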